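\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\PH}{\mathcal{C}^{PH}}
\newcommand{\Reg}{\mathcal{C}^{Reg}}
\newcommand{\Cox}{\mathcal{C}^{Cox}}

\begin{document}

\title{High-dimensional phase-type copulas and the extremal role of Coxian distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Farlie-Gumbel-Morgenstern (GFGM) copulas of Blier-Wong, Cossette, Legros and Marceau come from a two-phase representation of the exponential distribution. We extend their construction to all phase-type representations and study how much dependence $n$ phases can produce. Call a representation regular if it is acyclic or its initial distribution is quasi-stationary; every representation with linearly independent components is regular. We prove that every copula built from regular representations has the same Spearman's rhos, on all margins simultaneously, as a Coxian copula with no more phases. In the regular class, we find the exact maximum of the upper orthant Spearman's rho for every $n$ and every dimension $d$. Without regularity, Coxian copulas remain optimal to first order for fixed $d$; the extreme bivariate values are $\pm\{1-16/(9n)\}+o(1/n)$. Finally, a number of phases independent of $d$ brings the upper orthant rho close to one, while order $(\ln d)^2$ phases are necessary and sufficient to keep the lower orthant rho away from zero. Bernstein copulas need order $d$ in both cases.
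\end{abstract}

\textbf{Keywords: Generalized FGM copulas, phase-type distributions, Bernstein copulas, supermodular order, multivariate Spearman's rho}

\section{Introduction}\label{sec:intro}

Farlie-Gumbel-Morgenstern (FGM) copulas are easy to compute with, but the dependence they describe is weak: their bivariate Spearman's rho is at most $1/3$. The authors of \cite{BCLM} enlarge the family by writing an exponential random variable (rv) as a Coxian-2 rv. Let $\bs I$ be a Bernoulli random vector with means $p_1,\dots,p_d\in(0,1)$, and let the $V_{m,k}$ be independent standard uniform rvs, independent of $\bs I$. Their main theorem states that the vector with components $V_{m,1}^{1-p_m}V_{m,2}^{I_m}$ has the generalized FGM (GFGM) copula
\begin{equation}\label{eq:gfgm}
C(\bs u)=E\left[\prod_{m=1}^d\left(u_m^{1/(1-p_m)}-I_m\,\frac{u_m^{1/(1-p_m)}-u_m}{p_m}\right)\right],\quad \bs u\in[0,1]^d.
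\end{equation}
This copula is a mixture of power functions and is simple to sample in any dimension. Its bivariate Spearman's rho is still at most $3/8$, and \cite{BCLM} close by proposing an extension to general phase-type distributions.

The family \eqref{eq:gfgm} has since been developed with the Bernoulli vector kept in place. Its geometry is described in \cite{CMMS}. In \cite{BW26}, the two components of each margin are replaced by arbitrary distributions, which gives the Sarmanov copulas. Their Spearman's rho reaches $3/4$, at a checkerboard copula, but the phase-type structure is lost. Another extension of the FGM family mixes order statistics \cite{Baker} and gives the Bernstein copulas of \cite{SS}.

The closest work concerns Pearson's correlation for bivariate exponential distributions. The phase-type construction of \cite{BN} gives equal weights to $n$ phases. It is shown in \cite{HZV}, by majorization, to be extremal under conditions that force equal weights. In \cite{Buchholz}, unequal weights are shown to do better, and a recursion is derived for the best correlation within a stepwise acyclic construction. Multivariate distributions formed by Markov chains with a common initial state are studied in \cite{Bladt}. We know of no sharp result for chains that have both cycles and unequal weights, nor of one for rank correlations with more than two phases of arbitrary weights.

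In this paper, we carry out the extension proposed in \cite{BCLM} and identify its extremal members. The extension of \eqref{eq:gfgm}, Theorem \ref{thm:copula}, is a direct conditioning argument and covers both GFGM and Bernstein copulas. Our contribution lies in the following results. We call a representation \emph{regular} if it is acyclic or quasi-stationary.
\begin{enumerate}
\item Every copula built from regular representations has the same Spearman's rhos, on all margins at once, as a Coxian copula with no more phases (Theorem \ref{thm:reduction}). For quasi-stationary representations with stochastically ordered components, a Coxian copula is also an upper bound in the supermodular order (Theorem \ref{thm:sm}).
\item In the regular class, the largest upper orthant rho and a copula attaining it are explicit for all $n$ and $d$ (Theorem \ref{thm:exact}). For $d=2$, the maxima are $0$, $3/8$, $243/448,\dots$
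\item For arbitrary representations and fixed $d$, we find the sharp constant in the $1/n$ gap between the largest Spearman's rhos and one (Theorem \ref{thm:asymptotic}). For the upper orthant rho, the gap is smaller than that of Bernstein copulas by the factor $(d+1)^2/(4d)$.
\item With $n$ phases, the upper orthant rho reaches at least $1-8/(n+7)$ in every dimension. If $d\to\infty$ and $(\ln d)^2/n\to c$, the largest lower orthant rho in the regular class tends to $e^{-c}$, and the threshold $(\ln d)^2$ holds for arbitrary representations too (Theorems \ref{thm:upper} and \ref{thm:lower}).
\end{enumerate}

Section \ref{sec:prelim} collects the univariate tools. Section \ref{sec:copula} defines the copulas and proves the exact results. Section \ref{sec:arbitrary} treats arbitrary representations. Sections \ref{sec:bivariate} and \ref{sec:high} deal with two dimensions and with high dimensions, and Section \ref{sec:conclusion} states what remains open.

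\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The dimension is $d\ge2$. The index $m$ refers to coordinates, and $i,j,k$ refer to phases. The letters $U,V,W$ denote standard uniform rvs, and $E_1,E_2,\dots$ are independent standard exponential rvs. We write $\preceq_{cx}$ and $\preceq_{sm}$ for the convex and supermodular orders.

We use the following standard facts; see \cite[Chapters 1 and 3]{MS}. For bounded rvs with equal means, $Y\preceq_{cx}Y'$ if and only if $\int_0^aF_Y^{-1}\ge\int_0^aF_{Y'}^{-1}$ for all $a\in[0,1]$. By Strassen's theorem, this is equivalent to the existence of a coupling with $E[Y'\mid Y]=Y$. It is enough to check $\preceq_{sm}$ on bounded functions, and the comonotonic vector is the largest under $\preceq_{sm}$ among vectors with given margins. For pairs with the same margins, $\preceq_{sm}$ is equivalent to the pointwise order of the joint survival functions.

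\subsection{Phase-type representations of the exponential distribution}

Let $(Z_t)$ be a continuous-time Markov chain with generator $Q$, transient phases $1,\dots,n$ and absorbing state $0$. Let $T$ be the restriction of $Q$ to the phases, let $J=Z_0$ have distribution $\bs\alpha=(\alpha_1,\dots,\alpha_n)$, and let $X$ be the absorption time. We always delete phases that cannot be visited. The \emph{components} are the functions
$$S_j(x)=\Pr(X>x\mid Z_0=j)=(e^{Tx}\bs1)_j.$$

\begin{definition}
The pair $(\bs\alpha,T)$ is a \emph{representation} of order $n$ if $\sum_j\alpha_jS_j(x)=e^{-x}$ for all $x\ge0$. It is \emph{acyclic} if the chain cannot return to a phase it has left, \emph{quasi-stationary} if $\bs\alpha T=-\bs\alpha$, and \emph{regular} if it has at least one of these two properties.
\end{definition}

In a quasi-stationary representation, $\bs\alpha e^{Tx}=e^{-x}\bs\alpha$, so all $\alpha_j$ are positive. Such representations may have any pattern of cycles: by the Perron-Frobenius theorem, every irreducible $T$ yields one after a change of time scale.

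\begin{lemma}\label{lem:simple}
A representation with linearly independent components is quasi-stationary.
\end{lemma}
\begin{proof}
Adding $\bs\alpha e^{Tx}\bs1=e^{-x}$ to its derivative gives $\sum_j(\bs\alpha T+\bs\alpha)_jS_j(x)=0$.
\end{proof}

For any representation, $U=e^{-X}$ is standard uniform. We write
$$A_k=\sum_{j\ge k}\alpha_j,\qquad \mu_j=E[U\mid Z_0=j],$$
with $A_{n+1}=0$ and $\mu_0=1$. Conditioning on the first jump gives
\begin{equation}\label{eq:Qmu}
(Q\bs\mu)_j=\mu_j,\quad j\in\{1,\dots,n\}.
\end{equation}

\subsection{Some univariate results}

Given a probability vector $\bs\alpha$ with positive entries, put $\delta_k=\alpha_k/A_k$. Consider the chain whose only transitions are from $k$ to $k-1$, at rate $1/\delta_k$. Then $(\bs\alpha T)_k=A_{k+1}-A_k=-\alpha_k$, so this is a quasi-stationary representation. We call it the \emph{Coxian representation with weights $\bs\alpha$}; representations of this form are used in \cite{Buchholz}. It satisfies
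\begin{equation}\label{eq:cox}
X\overset{\mathcal D}{=}\sum_{k\le J}\delta_kE_k,\qquad A_{k+1}=\prod_{i\le k}(1-\delta_i),\qquad \mu_k=\prod_{i\le k}\frac1{1+\delta_i}.
\end{equation}
The numbers $\delta_1,\dots,\delta_{n-1}\in(0,1)$ are free parameters, and $\delta_n=1$.

The next lemma is the canonical form of \cite{Cumani}, applied to all initial phases at once.

\begin{lemma}\label{lem:acyclic}
For each acyclic representation of order $n$, there are a Coxian representation of order at most $n$, with weights $\bs\beta$ and components $S_k^*$, and transition probabilities $P_{jk}$, such that $\bs\alpha P=\bs\beta$ and $S_j=\sum_kP_{jk}S_k^*$ whenever $\alpha_j>0$.
\end{lemma}
\begin{proof}
Let $\delta_1\le\dots\le\delta_n$ be the mean holding times. Given the sequence of visited phases, $X$ is distributed as $\sum_{k\in L}\delta_kE_k$ for a nonempty set $L$. Suppose that $k<l$, $k\notin L$ and $l\in L$. Laplace transforms show that $\delta_lE_l$ is distributed as $\delta_kE_k+I\delta_lE_l$, where $I$ is an independent Bernoulli rv with mean $1-\delta_k/\delta_l$. We may thus replace $L$ by a mixture of $L\cup\{k\}$ and $(L\cup\{k\})\setminus\{l\}$. Both replacements increase $\sum_{i\in L}2^{-i}$, so after finitely many steps only sets $\{1,\dots,k\}$ remain. Hence $S_j=\sum_kP_{jk}S_k^*$, where $S_k^*$ is the survival function of $\delta_1E_1+\dots+\delta_kE_k$.

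Put $\bs\beta=\bs\alpha P$ and discard the indices above the last positive entry of $\bs\beta$. The chain with initial distribution $\bs\beta$ that moves from $k$ to $k-1$ at rate $1/\delta_k$ is a representation. Its components are linearly independent, because the derivative of $S_k^*$ vanishes to exact order $k-1$ at zero. Lemma \ref{lem:simple} gives $\beta_k/\delta_k=\sum_{j\ge k}\beta_j$, so it is the Coxian representation with weights $\bs\beta$.
\end{proof}

This path argument is unavailable for chains with cycles. We use instead an inequality for the flow between the phases below $k$ and the remaining phases.

\begin{lemma}\label{lem:cut}
Let $(\bs\alpha,T)$ be quasi-stationary and let $0=f_0\le f_1\le\dots\le f_n$. With $\bs f=(f_1,\dots,f_n)^\top$, we have
\begin{equation}\label{eq:cut}
\sum_{j\ge k}\alpha_j(T\bs f+\bs f)_j\le A_kf_{k-1},\quad k\in\{1,\dots,n\}.
\end{equation}
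Equality holds for the Coxian representation with weights $\bs\alpha$.
\end{lemma}
\begin{proof}
The left side is $\sum_ic_if_i$, where $c_i=\sum_{j\ge k}\alpha_j(T_{ji}+1_{\{j=i\}})$. For $i<k$, we have $c_i\ge0$. For $i\ge k$, quasi-stationarity gives $c_i=-\sum_{j<k}\alpha_jT_{ji}\le0$. In both cases, $c_if_i\le c_if_{k-1}$. The rows of $T$ have nonpositive sums, so $\sum_ic_i\le A_k$, and \eqref{eq:cut} follows. For the Coxian representation, the $j$th term on the left is $A_jf_{j-1}-A_{j+1}f_j$, and the sum telescopes.
\end{proof}

\begin{proposition}\label{prop:cx}
Label the phases of a quasi-stationary representation so that $\mu_1\ge\dots\ge\mu_n$. Let $\mu_j^*$ be the conditional means of the Coxian representation with the same weights. Then $\mu_J\preceq_{cx}\mu_J^*$.
\end{proposition}
\begin{proof}
Take $f_j=1-\mu_j$. By \eqref{eq:Qmu}, $(T\bs f)_j=-\mu_j$, so \eqref{eq:cut} reads
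\begin{equation}\label{eq:R}
R_k:=\sum_{j\ge k}\alpha_j\mu_j\ge\tfrac12A_k\mu_{k-1},
\end{equation}
with equality in the Coxian case. For $k\ge2$, substituting $\mu_{k-1}=(R_{k-1}-R_k)/\alpha_{k-1}$ gives
$$R_k\ge\frac{A_k}{A_k+2\alpha_{k-1}}\,R_{k-1}.$$
The Coxian sums $R_k^*$ satisfy this with equality, and $R_1=R_1^*=1/2$. Hence $R_k\ge R_k^*$ for all $k$. The integrated quantile functions of $\mu_J$ and $\mu_J^*$ equal $R_k$ and $R_k^*$ at $A_k$ and are linear on each interval $[A_{k+1},A_k]$, which proves the claim.
\end{proof}

\section{Phase-type copulas}\label{sec:copula}

\subsection{Representation}

For each coordinate $m$, choose a representation $(\bs\alpha_m,T_m)$. Let $\bs J=(J_1,\dots,J_d)$ be any random vector with margins $\bs\alpha_1,\dots,\bs\alpha_d$. Given $\bs J$, run $d$ independent chains from the phases $J_1,\dots,J_d$. Let $X_m$ be the absorption times and put $U_m=e^{-X_m}$.

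\begin{theorem}\label{thm:copula}
The distribution function of $\bs U$ is the copula
\begin{equation}\label{eq:copula}
C(\bs u)=E\left[\prod_{m=1}^d\left(e^{-T_m\ln u_m}\bs1\right)_{J_m}\right],\quad\bs u\in(0,1]^d.
\end{equation}
If the representations are Coxian, we may take
\begin{equation}\label{eq:stochastic}
U_m=\prod_{k\le J_m}V_{m,k}^{\delta_{m,k}},
\end{equation}
where the $V_{m,k}$ are independent of each other and of $\bs J$. If, in addition, the $\delta_{m,k}$ are distinct for each $m$, then
\begin{equation}\label{eq:powers}
C(\bs u)=E\left[\prod_{m=1}^d\ \sum_{k\le J_m}u_m^{1/\delta_{m,k}}\prod_{i\le J_m,\ i\ne k}\frac{\delta_{m,k}}{\delta_{m,k}-\delta_{m,i}}\right].
\end{equation}
\end{theorem}
\begin{proof}
Each $X_m$ is standard exponential, so $\bs U$ has uniform margins. Given $\bs J$, the events $\{X_m\ge-\ln u_m\}$ are independent, which yields \eqref{eq:copula}. Equation \eqref{eq:stochastic} follows from \eqref{eq:cox}. For \eqref{eq:powers}, expand the Laplace transform $\prod_{k\le j}(1+\delta_{m,k}s)^{-1}$ in partial fractions.
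\end{proof}

We write $\Cox_{n,d}\subseteq\Reg_{n,d}\subseteq\PH_{n,d}$ for the classes of copulas obtained from Coxian, regular and arbitrary representations of order at most $n$.

\begin{remark}\label{rem:special}
The class $\Cox_{n,d}$ contains two known families and keeps their computational advantages.
\begin{enumerate}
\item With $\bs\alpha_m=(1-p_m,p_m)$ and $J_m=1+I_m$, formula \eqref{eq:powers} becomes \eqref{eq:gfgm}.
\item With $n$ equal weights, $\delta_k=1/(n-k+1)$. Given $J_m=j$, the rv $U_m$ is then distributed as the $j$th largest of $n$ independent uniform rvs. We obtain the Bernstein copulas of order $n$.
\item Every distribution of $\bs J$ with the prescribed margins is admissible. Once $\bs J$ is drawn, sampling from \eqref{eq:stochastic} takes at most $nd$ uniform rvs.
\end{enumerate}
\end{remark}

\subsection{Dependence ordering}

It is shown in \cite{BCLM} that a comonotonic $\bs I$ gives the largest copula \eqref{eq:gfgm} under the supermodular order. The next theorem maximizes over the generators as well. Its last step replaces one coordinate at a time, an argument known for factor models; see \cite{AR}.

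\begin{theorem}\label{thm:sm}
Suppose that each representation used for $\bs U$ is quasi-stationary and has ordered components, $S_1\le S_2\le\cdots$. Let $\bs U^*$ be built from the Coxian representations with the same weights and from a comonotonic vector of initial phases. Then $\bs U\preceq_{sm}\bs U^*$.
\end{theorem}
\begin{proof}
Consider one coordinate and put $G_k(x)=\sum_{j\ge k}\alpha_jS_j(x)$. Since $\bs S'=T\bs S$, Lemma \ref{lem:cut} with $f_j=S_j(x)$ gives
$$G_k'+G_k\le\frac{A_k}{\alpha_{k-1}}(G_{k-1}-G_k),\quad k\ge2.$$
The Coxian functions $G_k^*$ satisfy this with equality. Also, $G_1=G_1^*$ and $G_k(0)=G_k^*(0)$. If $G_{k-1}\le G_{k-1}^*$, then $e^{(1+A_k/\alpha_{k-1})x}(G_k-G_k^*)(x)$ is nonincreasing. By induction, $G_k\le G_k^*$ for all $k$.

A decreasing transformation of every coordinate preserves supermodularity, so it is enough to compare the absorption times $\bs X$ and $\bs X^*$. Let $\phi$ be bounded and supermodular. Generate all absorption times by applying their conditional quantile functions to independent uniform rvs. Each is then a nondecreasing function of its initial phase. Therefore $\bs j\mapsto E[\phi(\bs X)\mid\bs J=\bs j]$ is supermodular, and making $\bs J$ comonotonic does not decrease $E[\phi(\bs X)]$. We may thus assume that both vectors use the same $\bs J$, with $J_m=k$ when $1-A_{m,k}<W\le1-A_{m,k+1}$.

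The function $w\mapsto\Pr(W>w,X_m>x)$ interpolates linearly the values $G_k(x)$ at the points $1-A_{m,k}$, and likewise for $X_m^*$. Hence $(W,X_m)\preceq_{sm}(W,X_m^*)$. The function
$$\psi(w,x)=E[\phi(X_1^*,\dots,X_{m-1}^*,x,X_{m+1},\dots,X_d)\mid W=w]$$
is supermodular, since the random arguments of $\phi$ are nondecreasing in $w$. By conditional independence, the inequality $E[\psi(W,X_m)]\le E[\psi(W,X_m^*)]$ says that replacing $X_m$ by $X_m^*$ does not decrease the expectation of $\phi$. Apply this for $m=1,\dots,d$.
\end{proof}

\subsection{Association measures}

Put $\kappa_d=(d+1)2^d/(2^d-d-1)$. The lower and upper orthant Spearman's rhos of \cite{Nelsen} are
$$\rho^{cL}(\bs U)=\kappa_d\left(E\left[\prod_{m=1}^d(1-U_m)\right]-2^{-d}\right),\qquad
\rho^{cU}(\bs U)=\kappa_d\left(E\left[\prod_{m=1}^dU_m\right]-2^{-d}\right),$$
and $\rho^c$ is their average. For $d=2$, all three equal the usual Spearman's rho. Our main structural result requires no ordering of the components and covers dependence of either sign.

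\begin{theorem}\label{thm:reduction}
Let $\bs U$ have a copula in $\Reg_{n,d}$. There is a vector $\bs U^*$ with a copula in $\Cox_{n,d}$ such that
\begin{equation}\label{eq:moments}
E\left[\prod_{m\in L}U_m\right]=E\left[\prod_{m\in L}U_m^*\right]\quad\text{for every }L\subseteq\{1,\dots,d\}.
\end{equation}
In particular, corresponding subvectors of $\bs U$ and $\bs U^*$ have the same $\rho^{cL}$, $\rho^{cU}$ and $\rho^c$. If all the representations are acyclic, the copula of $\bs U$ itself belongs to $\Cox_{n,d}$.
\end{theorem}
\begin{proof}
For an acyclic coordinate, take the Coxian representation and the matrix $P_m$ of Lemma \ref{lem:acyclic}. For any other coordinate, take the Coxian representation of Proposition \ref{prop:cx} and let $P_m$ be the transition matrix of the coupling in Strassen's theorem. In both cases, $\bs\alpha_mP_m$ is the vector of Coxian weights, and $\sum_k(P_m)_{jk}\mu^*_{m,k}=\mu_{m,j}$ whenever $\alpha_{m,j}>0$.

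Given $\bs J$, draw $J_1^*,\dots,J_d^*$ independently, with $J_m^*$ distributed as row $J_m$ of $P_m$. Build $\bs U^*$ from $\bs J^*$ by \eqref{eq:stochastic}. Given $\bs J$, the rvs $U_m^*$ are independent with means $\mu_{m,J_m}$, and so are the rvs $U_m$. This proves \eqref{eq:moments}. The three measures are affine combinations of these moments. If every coordinate is acyclic, $\bs U$ and $\bs U^*$ have the same conditional distribution given $\bs J$.
\end{proof}

Maximizing these measures is a univariate problem. For a representation and a convex function $\varphi$, define
$$\Delta(\varphi)=\int_0^1\varphi(u)\diff u-E[\varphi(\mu_J)]\ge0.$$
Let $\varphi^{cL}(u)=(1-u)^d$, $\varphi^{cU}(u)=u^d$ and $\varphi^c=(\varphi^{cL}+\varphi^{cU})/2$. For $\bullet\in\{cL,cU,c\}$, let $\overline\rho^{\,\bullet}(\mathcal C)$ be the supremum of $\rho^\bullet$ over a class $\mathcal C$.

\begin{lemma}\label{lem:univariate}
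Let $\mathcal C$ consist of the copulas \eqref{eq:copula} whose representations belong to a given set. Then $\overline\rho^{\,\bullet}(\mathcal C)=1-\kappa_d\inf\Delta(\varphi^\bullet)$, where the infimum is over that set.
\end{lemma}
\begin{proof}
By conditional independence and the inequality of arithmetic and geometric means,
$$E\left[\prod_mU_m\right]=E\left[\prod_m\mu_{m,J_m}\right]\le\frac1d\sum_mE\left[\mu_{m,J_m}^d\right].$$
The same argument applies to the rvs $1-U_m$. Both bounds are equalities if the representations coincide and $J_1=\dots=J_d$. Finally, $\int_0^1\varphi^\bullet=1/(d+1)=2^{-d}+1/\kappa_d$.
\end{proof}

\begin{theorem}\label{thm:exact}
Define $r_1=2^{-d}$ and
\begin{equation}\label{eq:recursion}
r_{n+1}=\frac{(d-1)^{d-1}}{d^d}\,\frac{(1-r_n)^d}{(1-2r_n)^{d-1}}.
\end{equation}
For all $n\ge1$ and $d\ge2$,
$$\overline\rho^{\,cU}(\Reg_{n,d})=\kappa_d\,(r_n-2^{-d}).$$
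This value is attained by \eqref{eq:stochastic} with $J_1=\dots=J_d$ and, in every coordinate, $\delta_n=1$ and
$$\delta_k=\frac{1-(d+1)r_{n-k}}{(d-1)(1-r_{n-k})},\quad k\in\{1,\dots,n-1\}.$$
\end{theorem}
\begin{proof}
By Theorem \ref{thm:reduction} and Lemma \ref{lem:univariate}, we must maximize $E[\mu_J^d]$ over Coxian representations. We show by induction that the maximum at order exactly $n$ is $r_n$. For $n=1$, we have $\mu_1=1/2$. At order $n+1$, \eqref{eq:cox} gives
\begin{equation}\label{eq:bellman}
E[\mu_J^d]=\frac{\delta_1+(1-\delta_1)r}{(1+\delta_1)^d},
\end{equation}
where $r$ is the same moment for the representation with parameters $\delta_2,\dots,\delta_{n+1}$. The right side increases with $r$, so we take $r=r_n$. Jensen's inequality gives $0<r_n<1/(d+1)$. The derivative of \eqref{eq:bellman} in $\delta_1$ has the sign of
$$1-(d+1)r_n-(d-1)(1-r_n)\delta_1,$$
which changes from positive to negative at a point of $(0,1)$. Substituting this point gives \eqref{eq:recursion} and the stated parameters. Since \eqref{eq:bellman} tends to $r_n$ as $\delta_1\to0$, we have $r_{n+1}>r_n$, so smaller orders do not give larger values.
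\end{proof}

Table \ref{tab:values} in Appendix \ref{app:values} compares these maxima with those of Bernstein copulas.

\section{Arbitrary representations}\label{sec:arbitrary}

We now drop regularity. Let $\varphi\in C^2[0,1]$ satisfy $\varphi''>0$ on $(0,1)$, and define
$$B(u)=\int_0^uv^2\varphi''(v)\diff v,\qquad\Gamma(\varphi)=\frac12\left(\int_0^1\frac{\sqrt{B(u)}}u\diff u\right)^2.$$
The lower bound below borrows from \cite{AS} the idea of ordering the phases by a conditional mean and adding up the squared jumps of a martingale.

\begin{proposition}\label{prop:lower}
For each $n$, let $\Delta_n$ be the value of $\Delta(\varphi)$ for some representation of order at most $n$. Then $\liminf n\Delta_n\ge\Gamma(\varphi)$.
\end{proposition}
\begin{proof}
We may work along a subsequence on which $n\Delta_n$ tends to a finite lower limit, so that $\Delta_n\to0$. Label the phases so that $1=\mu_0>\mu_1\ge\mu_2\ge\cdots$, and put $\ell_k=\ln(\mu_{k-1}/\mu_k)$. The process $M_t=e^{-\min(t,X)}\mu_{Z_t}$ is a bounded martingale of finite variation, with $M_0=\mu_J$ and $M_\infty=U$. Let $D(y,z)=\varphi(y)-\varphi(z)-\varphi'(z)(y-z)\ge0$. By the change of variables formula,
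$$\varphi(U)-\varphi(M_0)=\int_0^\infty\varphi'(M_{t-})\diff M_t+\sum_{t>0}D(M_t,M_{t-}).$$
The integral has mean zero, as does $\varphi'(M_0)(U-M_0)$. Hence
\begin{equation}\label{eq:ito}
\Delta_n=E[D(U,M_0)]=E\left[\sum_{t>0}D(M_t,M_{t-})\right].
\end{equation}
The function $D$ is continuous on $[0,1]^2$ and positive off the diagonal, so $U-M_0\to0$ in probability. By boundedness and Doob's inequality, $\sup_t|M_t-M_0|\to0$ in probability. Also, $\mu_J$ converges in distribution to a uniform rv, so the largest gap that the points $\mu_k$ leave in $[0,1]$ tends to zero.

Fix $\varepsilon>0$. Let $\Omega_n=\{\sup_t|M_t-M_0|\le\varepsilon\}$ and define the continuous function
$$b_\varepsilon(u)=(u-\varepsilon)_+^2\min\{\varphi''(v):v\in[0,1],\ |v-u|\le\varepsilon\}.$$
If $y,z\in(0,1]$ are within $\varepsilon$ of $u$, then $D(y,z)\ge\frac12b_\varepsilon(u)\ln^2(y/z)$. At a jump from $i$ to $j<i$,
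$$\ln^2(M_t/M_{t-})=(\ell_{j+1}+\dots+\ell_i)^2\ge\ell_{j+1}^2+\dots+\ell_i^2.$$
For each $k\le J$, the chain must make a jump from some $i\ge k$ to some $j<k$. On $\Omega_n$, the sum in \eqref{eq:ito} is therefore at least $\frac12b_\varepsilon(M_0)\sum_{k\le J}\ell_k^2$. Since $M_0<\mu_k$ implies $J>k$, we get
$$2\Delta_n\ge\sum_k\ell_k^2H_n(\mu_k),\qquad\text{where }H_n(u)=E\left[1_{\Omega_n}b_\varepsilon(M_0)1_{\{M_0<u\}}\right].$$
The sum has at most $n$ terms, so the Cauchy-Schwarz inequality yields
$$\sqrt{2n\Delta_n}\ge\sum_k\ell_k\sqrt{H_n(\mu_k)}=\sum_k\int_{\mu_k}^{\mu_{k-1}}\sqrt{H_n(\mu_k)}\,\frac{\diff u}u.$$
The nondecreasing functions $H_n$ converge pointwise, hence uniformly, to the continuous function $u\mapsto\int_0^ub_\varepsilon$. Because the gaps tend to zero, Fatou's lemma gives
$$\liminf\sqrt{2n\Delta_n}\ge\int_0^1\left(\int_0^ub_\varepsilon(v)\diff v\right)^{1/2}\frac{\diff u}u.$$
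As $\varepsilon\downarrow0$, $b_\varepsilon(v)$ increases to $v^2\varphi''(v)$, and monotone convergence completes the proof.
\end{proof}

For the matching construction, let $g$ be a positive continuous density on $[0,1]$. Choose $1=A_1>\dots>A_{n+1}=0$ with $\int_{A_{k+1}}^{A_k}g=1/n$, and let $k_n(u)$ be the index $k$ with $A_{k+1}<u\le A_k$.

\begin{proposition}\label{prop:grid}
The Coxian representations with weights $\alpha_k=A_k-A_{k+1}$ satisfy
\begin{equation}\label{eq:grid}
\sup_{0<u\le1}|\mu_{k_n(u)}-u|=O(1/n)\qquad\text{and}\qquad n\Delta(\varphi)\to\int_0^1\frac{B(v)}{2v^2g(v)}\diff v.
\end{equation}
The infimum of this limit over $g$ is $\Gamma(\varphi)$.
\end{proposition}
\begin{proof}
We have $n\alpha_k=1/g(\xi_k)$ for some $\xi_k\in[A_{k+1},A_k]$. Put $w_k=\mu_k-A_{k+1}$, so that $w_0=0$. By \eqref{eq:cox},
$$(1+\delta_k)w_k=w_{k-1}+\delta_k\alpha_k.$$
Thus $w_k$ is a weighted average of $w_{k-1}$ and $\alpha_k$, and $0\le w_k\le\max_i\alpha_i=O(1/n)$. This proves the first claim. Dividing the recursion by $\mu_{k-1}$ and summing gives
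$$w_k=\mu_k\sum_{i\le k}\frac{\alpha_i^2}{A_i\mu_{i-1}}.$$
By Riemann approximation, $nw_{k_n(u)}\to u\int_u^1\{v^2g(v)\}^{-1}\diff v$ for each $u\in(0,1)$. A Taylor expansion at $\mu_k$ on each interval $(A_{k+1},A_k]$ gives
$$\Delta(\varphi)=\sum_k\alpha_k\varphi'(\mu_k)\left(\frac{\alpha_k}2-w_k\right)+O(n^{-2}).$$
By bounded convergence,
$$n\Delta(\varphi)\to\int_0^1\varphi'(u)\left(\frac1{2g(u)}-u\int_u^1\frac{\diff v}{v^2g(v)}\right)\diff u.$$
Fubini's theorem and the identity $B(v)=v^2\varphi'(v)-2\int_0^vu\varphi'(u)\diff u$ turn this into \eqref{eq:grid}.

The limit is at least $\Gamma(\varphi)$ by the Cauchy-Schwarz inequality. The function $s(v)=\sqrt{B(v)}/v$ extends continuously to $[0,1]$, since $B(v)=O(v^3)$. For $g$ proportional to $s+\varepsilon$, the limit is at most $\frac12(\int s)(\int s+\varepsilon)$, which tends to $\Gamma(\varphi)$ as $\varepsilon\downarrow0$.
\end{proof}

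\begin{theorem}\label{thm:asymptotic}
Fix $d\ge2$ and $\bullet\in\{cL,cU,c\}$. As $n\to\infty$, both $\overline\rho^{\,\bullet}(\PH_{n,d})$ and $\overline\rho^{\,\bullet}(\Cox_{n,d})$ equal
$$1-\frac{\kappa_d\,\Gamma(\varphi^\bullet)}n+o(1/n).$$
For the upper orthant rho, $\Gamma(\varphi^{cU})=2d(d-1)/(d+1)^3$.
\end{theorem}
\begin{proof}
Combine Lemma \ref{lem:univariate} with Propositions \ref{prop:lower} and \ref{prop:grid}. For $\varphi^{cU}$, we have $B(u)=d(d-1)u^{d+1}/(d+1)$, and integration gives the constant.
\end{proof}

Bernstein copulas correspond to $g=1$. For $\varphi^{cU}$, the limit in \eqref{eq:grid} is then $(d-1)/\{2(d+1)\}$, which is $(d+1)^2/(4d)$ times the optimal constant.

The same estimates show that Coxian copulas approximate every copula at the best rate available to phase-type copulas. Let $\mathcal W^2(C,C')$ be the infimum of $E\|\bs V-\bs U\|_2^2$ over couplings of $\bs V\sim C$ and $\bs U\sim C'$.

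\begin{corollary}\label{cor:approx}
Fix $d$ and let $\mathcal E_n=\sup_C\inf_{C'}\mathcal W^2(C,C')$, where $C$ ranges over all $d$-variate copulas and $C'$ ranges over either $\Cox_{n,d}$ or $\PH_{n,d}$. Then
$$\frac{4(d-1)}{27}\le\liminf n\mathcal E_n\le\limsup n\mathcal E_n\le\frac{4d}{27}.$$
\end{corollary}
\begin{proof}
For $\varphi(u)=u^2$, we have $\Delta(\varphi)=E[\mathrm{Var}(U\mid J)]$ and $\Gamma(\varphi)=4/27$. Given $\bs V\sim C$, set $J_m=k_n(V_m)$ and generate $\bs U$ from \eqref{eq:stochastic} with new uniform rvs. By Proposition \ref{prop:grid}, $E[(U_m-V_m)^2]=\Delta(\varphi)+O(n^{-2})$ uniformly in $C$. Optimizing over $g$ gives the upper bound.

For the lower bound, take $\bs V=(V,\dots,V)$. Under any coupling with a vector $\bs U$ from Theorem \ref{thm:copula},
$$E\|\bs V-\bs U\|_2^2\ge\frac1d\sum_{m<m'}E[(U_m-U_{m'})^2]\ge\frac{d-1}d\sum_mE[\mathrm{Var}(U_m\mid J_m)],$$
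where the last step uses conditional independence. Apply Proposition \ref{prop:lower}.
\end{proof}

\section{Bivariate case}\label{sec:bivariate}

For $d=2$, write $\rho$ for Spearman's rho. Here we can also treat negative dependence.

\begin{proposition}\label{prop:bivariate}
The maximum $\rho_n$ of $\rho$ over $\Reg_{n,2}$ satisfies
$$\rho_1=0,\qquad\rho_{n+1}=\frac{(3+\rho_n)^2}{8(3-\rho_n)}.$$
Over either $\Cox_{n,2}$ or $\PH_{n,2}$, as $n\to\infty$,
$$\sup\rho=1-\frac{16}{9n}+o(1/n),\qquad\inf\rho=-1+\frac{16}{9n}+o(1/n).$$
\end{proposition}
\begin{proof}
The recursion is \eqref{eq:recursion} with $\rho_n=12r_n-3$, and the supremum is given by Theorem \ref{thm:asymptotic}. For the infimum, note that
$$\frac{1+\rho}6=E[(U_1+U_2-1)^2]=\sum_{m=1}^2E[\mathrm{Var}(U_m\mid J_m)]+E[(\mu_{1,J_1}+\mu_{2,J_2}-1)^2].$$
Proposition \ref{prop:lower} gives the lower bound. In Proposition \ref{prop:grid}, the choice $J_1=k_n(V)$, $J_2=k_n(1-V)$ makes the last term $O(n^{-2})$, and optimizing over $g$ gives the upper bound.
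\end{proof}

The value $\rho_2=3/8$ is attained by the GFGM copula with $p_1=p_2=2/3$ and $I_1=I_2$. Lemma \ref{lem:cut} also shows that the recursion found in \cite{Buchholz} cannot be improved by any regular representation.

\begin{proposition}
The largest Pearson correlation $\gamma_n$ of $(X_1,X_2)$ over regular representations of order at most $n$ satisfies $\gamma_1=0$ and $\gamma_{n+1}=\gamma_n+(1-\gamma_n)^2/4$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:acyclic}, we may assume that both representations are quasi-stationary. Put $h_j=E[X\mid Z_0=j]$. As in Lemma \ref{lem:univariate}, we must maximize $\mathrm{Var}(h_J)$. Label the phases so that $h_j$ is nondecreasing, and put $R_k=\sum_{j\ge k}\alpha_jh_j$. Since $T\bs h=-\bs1$, Lemma \ref{lem:cut} gives $R_k\le A_k(1+h_{k-1})$. For $k\ge2$, this is
$$R_k\le\frac{A_k}{A_{k-1}}(\alpha_{k-1}+R_{k-1}),$$
with equality in the Coxian case, and $R_1=1$. As in Proposition \ref{prop:cx}, the Coxian representation with the same weights has the larger $h_J$ in convex order.

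For a Coxian representation, $1-\mathrm{Var}(h_J)=\sum_kA_k\delta_k^2=\delta_1^2+(1-\delta_1)v$, where $v$ is the same quantity for the parameters $\delta_2,\delta_3,\dots$. The minimum at order $n+1$ is therefore obtained with $v=1-\gamma_n$ and $\delta_1=v/2$, and it equals $v-v^2/4<v$.
\end{proof}

\section{High-dimensional case}\label{sec:high}

The tables of \cite{BCLM} show that, for a fixed common value of the $p_m$, the largest association measures of GFGM copulas fade as $d$ grows. Bernstein copulas have the same weakness unless their order grows linearly in $d$. Indeed, they have $\mu_j=1-j/(n+1)$, so by Lemma \ref{lem:univariate} their $\rho^{cL}$ and $\rho^{cU}$ are at most
$$(d+1)E[\mu_J^d]\le\frac{d+1}n\sum_{j\ge1}e^{-dj/(n+1)},$$
which tends to zero if $n/d\to0$. Suitable unequal weights need far fewer phases.

\subsection{Upper orthant dependence}

\begin{theorem}\label{thm:upper}
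For all $n\ge1$ and $d\ge2$,
$$\overline\rho^{\,cU}(\Cox_{n,d})\ge1-\frac8{n+7}.$$
For fixed $n$ and $d\to\infty$, the left side tends to $x_n$, where $x_1=0$ and $x_{n+1}=e^{x_n-1}$.
\end{theorem}
\begin{proof}
Put $\varepsilon_n=1-(d+1)r_n\in(0,1)$. By Theorem \ref{thm:exact}, the left side equals $1-\varepsilon_n/\varepsilon_1$. Taking $r=r_n$ and $\delta_1=\varepsilon_n/d$ in \eqref{eq:bellman} gives
$$1-\varepsilon_{n+1}\ge(1-\varepsilon_n+d\delta_1)e^{-d\delta_1}=e^{-\varepsilon_n}\ge\frac{2-\varepsilon_n}{2+\varepsilon_n}.$$
Thus $1/\varepsilon_{n+1}\ge1/\varepsilon_n+1/2$. Since $\varepsilon_1\ge1/4$, we obtain $\varepsilon_1/\varepsilon_n\ge1+(n-1)/8$, which is the inequality. By induction on $n$, \eqref{eq:recursion} shows that $(d+1)r_n\to x_n$, and the limit follows.
\end{proof}

\subsection{Lower orthant dependence}

The lower orthant rho depends on the probability that $\mu_J$ is of order $1/d$. The next lemma bounds this probability for every representation. Its comparison with a chain that descends one phase at a time is in the spirit of \cite{OC}.

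\begin{lemma}\label{lem:tail}
For every representation of order at most $n$ and every $t\in(0,1)$,
$$\Pr(\mu_J\le t)\le\frac94\,t\left(\cosh\frac{\ln t}{2n}\right)^{-2n}.$$
\end{lemma}
\begin{proof}
Label the phases and define $\ell_k$ as in Proposition \ref{prop:lower}. Put $z_0=1$ and
$$z_k=\prod_{i\le k}\frac2{1+e^{\ell_i}}=\sqrt{\mu_k}\prod_{i\le k}\frac1{\cosh(\ell_i/2)}.$$
Then $z_{k-1}-z_k=\sigma_k(\mu_{k-1}-\mu_k)$, where $\sigma_k=z_k/(2\mu_k)$ is nondecreasing in $k$. Summing these increments gives $z_j-z_k\le\sigma_k(\mu_j-\mu_k)$ for all $j\ge0$ and $k\ge1$. By \eqref{eq:Qmu}, $(Q\bs z)_k\le\sigma_k\mu_k=z_k/2$. Hence $e^{-\min(s,X)/2}z_{Z_s}$, $s\ge0$, is a bounded supermartingale, and
$$E\left[\sqrt U\mid Z_0=k\right]\le z_k\le\sqrt{\mu_k}\left(\cosh\frac{\ln\mu_k}{2n}\right)^{-n}.$$
The second inequality is Jensen's inequality for $\ln\cosh$, applied to $\ell_1/2,\dots,\ell_k/2$ and $n-k$ zeros. Let $p=\Pr(\mu_J\le t)$. As $U$ is uniform,
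$$\frac23p^{3/2}\le E\left[\sqrt U\,1_{\{\mu_J\le t\}}\right]\le p\sqrt t\left(\cosh\frac{\ln t}{2n}\right)^{-n},$$
and we solve for $p$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\to\infty$ and let $n=n(d)$ satisfy $(\ln d)^2/n\to c\in[0,\infty]$. Then
$$\overline\rho^{\,cL}(\Reg_{n,d})=\overline\rho^{\,cL}(\Cox_{n,d})\to e^{-c}
\qquad\text{and}\qquad\limsup\overline\rho^{\,cL}(\PH_{n,d})\le\tfrac94e^{-c/4}.$$
In particular, $\overline\rho^{\,cL}(\PH_{n,d})$ tends to one if $c=0$ and to zero if $c=\infty$.
\end{theorem}
\begin{proof}
The equality is a consequence of Theorem \ref{thm:reduction}. By Lemma \ref{lem:univariate}, each supremum differs by $o(1)$ from the supremum of $\Lambda=(d+1)E[(1-\mu_J)^d]\in[0,1]$ over the corresponding representations. Put $\Psi(t)=2E[(t-\mu_J)_+]/t^2\in[0,1]$. The identity
$$(1-u)^d=\int_0^1d(d-1)(1-t)^{d-2}(t-u)_+\diff t$$
shows that $\Lambda=E[\Psi(\Theta)]$, where $\Theta\sim Beta(3,d-1)$. Since $d\Theta$ converges in distribution to a gamma rv, $\ln\Theta/\ln d\to-1$ in probability.

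Consider a Coxian representation. The function $\Psi$ vanishes up to the smallest $\mu_k$. For $\mu_k<t\le\mu_{k-1}$, equality in \eqref{eq:R} gives
$$\Psi(t)=\frac{A_k(2t-\mu_{k-1})}{t^2}=\frac{A_k}{\mu_{k-1}}\left(1-\frac{(\mu_{k-1}-t)^2}{t^2}\right).$$
By \eqref{eq:cox} and $0\le\mu_{k-1}-t\le\delta_kt$, we obtain
\begin{equation}\label{eq:sandwich}
\prod_{i\le k}(1-\delta_i^2)\le\Psi(t)\le\prod_{i<k}(1-\delta_i^2).
\end{equation}
If $t\le1/2$, then $\sum_{i<k}\delta_i\ge-\ln\mu_{k-1}\ge-\ln(2t)\ge0$. The Cauchy-Schwarz inequality and \eqref{eq:sandwich} give $\Psi(t)\le\exp\{-\ln^2(2t)/n\}$, uniformly over Coxian representations of order at most $n$. The upper limit of the Coxian supremum is thus at most $e^{-c}$.

For the lower limit, we may assume that $c<\infty$. Fix $\varepsilon>0$ and take $\delta_1=\dots=\delta_{n-1}=\delta=(1+\varepsilon)(\ln d)/n$, which tends to zero. Then $-\ln\mu_{n-1}\sim(1+\varepsilon)\ln d$, so $\Pr(\Theta>\mu_{n-1})\to1$. On this event, \eqref{eq:sandwich} gives $\Psi(\Theta)\ge(1-\delta^2)^n$, which tends to $e^{-(1+\varepsilon)^2c}$. Let $\varepsilon\downarrow0$.

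For an arbitrary representation, Lemma \ref{lem:tail} gives
$$\Lambda=\int_0^1(d+1)d(1-t)^{d-1}\Pr(\mu_J\le t)\diff t\le\frac94E\left[\left(\cosh\frac{\ln\Theta'}{2n}\right)^{-2n}\right],$$
where $\Theta'\sim Beta(2,d)$. Again $\ln\Theta'/\ln d\to-1$ in probability, and therefore $2n\ln\cosh\{\ln\Theta'/(2n)\}\to c/4$ in probability. For $c<\infty$, this follows from $\ln\cosh y\sim y^2/2$ at zero; for $c=\infty$, it follows from $\ln\cosh y\ge\min(y^2,|y|)/3$. Bounded convergence concludes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The GFGM copulas are the two-phase members of a family that approximates every copula. Among regular representations, the Coxian ones already produce every attainable collection of Spearman's rhos. Among all representations, they have the best first-order constants in fixed dimension and need the smallest order of phases in high dimensions.

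We have not proved the exact statements for representations that are neither acyclic nor quasi-stationary. By Lemma \ref{lem:simple}, these have linearly dependent components, and by Theorem \ref{thm:asymptotic} they can raise the largest Spearman's rhos by at most $o(1/n)$ for fixed $d$. Whether Theorems \ref{thm:reduction} and \ref{thm:exact} and the limit $e^{-c}$ extend to them remains open. So does the sharp constant for Kendall's tau, which is not determined by the moments \eqref{eq:moments}.

\appendix
\section{Values of the upper orthant Spearman's rho}\label{app:values}

\begin{table}[ht]
\centering
\begin{tabular}{lcccccccc}
\toprule
&\multicolumn{4}{c}{$\Reg_{n,d}$}&\multicolumn{4}{c}{Bernstein copulas of order $n$}\\
\cmidrule(lr){2-5}\cmidrule(lr){6-9}
$n$&2&3&4&5&2&3&4&5\\
\midrule
$d=2$&0.375&0.542&0.638&0.701&0.333&0.500&0.600&0.667\\
$d=10$&0.423&0.590&0.681&0.739&0.086&0.201&0.305&0.389\\
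$d\to\infty$&0.368&0.531&0.626&0.688&0&0&0&0\\
\bottomrule
\end{tabular}
\caption{Largest $\rho^{cU}$. The two columns with $n=2$ correspond to GFGM and FGM copulas.}\label{tab:values}
\end{table}

\end{document}
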